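# A Short Analysis of Differentially Private Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PD-FTGL algorithm of Wang et al. (2025) is $(\epsilon,0)$-differentially private over all $T$ rounds of decentralized online learning. With $n$ learners and spectral gap $\rho$, its regret is $\widetilde O(n(\rho^{-1/4}+\epsilon^{-1}\rho^{1/4})\sqrt T)$ for convex losses and $\widetilde O(n(\rho^{-1/2}+\epsilon^{-1}))$ for strongly convex losses. We give a short, self-contained proof of the theorem behind these bounds, for the same algorithm and parameters. A scalar identity shows that a whole block of accelerated gossip acts as one doubly stochastic, almost uniform matrix. Privacy then follows from one translation of the noise, and regret from one comparison of optimality conditions. The proof also gives smaller constants, saves a factor $\sqrt{\log T}$ in the cost of privacy, and extends to the projection-free variant.

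## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners sit at the vertices of an undirected graph. In round $t$, learner $i$ plays a point of a set $\mathcal K\subseteq\mathbb R^d$, receives a local loss $f_{t,i}$, and takes one gossip step with its neighbors according to a weight matrix $P$. It is judged on the global loss $f_t=\sum_{j=1}^n f_{t,j}$. Its regret $R_{T,i}$ is the total global loss of its decisions minus $\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T f_t(\mathbf x)$.

Wang et al. (2025) showed that pure differential privacy (DP) costs almost nothing in this game when $\epsilon=\Omega(\sqrt\rho)$. Their algorithm, PD-FTGL, groups the rounds into blocks, averages the gradients of each block by accelerated gossip, and accumulates the averages in noisy binary trees. The proof of their main result, Theorem 3.6, has three parts:

- The gossip error is derived from a convergence rate quoted from Ye et al. (2023).
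- The likelihood ratio is factored along a traversal of the trees, and each factor is bounded through the gossip error.
- Each decision is linked to a global leader through two intermediate points, with a separate estimate for each of the three links.

This paper shortens all three parts. The starting observation is that, although accelerated gossip uses a negative coefficient, its effect over a whole block is a *nonnegative* doubly stochastic matrix. We prove this directly, from a quadratic form that shrinks by an exact factor at each step. A change in one gradient is therefore divided among the learners without being amplified, and a fixed translation of the noise cancels it. For the regret, we observe that delay, gossip error and noise are three summands of a single gradient residual, so no intermediate points are needed.

The proof uses no lemma from earlier work. It needs only the spectral theorem, the first-order optimality condition on a convex set, and the density and variance of the Laplace distribution.

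## 2. Related Work

We review the work on which our argument draws, first for one learner and then for a network.

### 2.1. Private Online Learning with $n=1$

Tree-based aggregation is due to Dwork et al. (2010) and Chan et al. (2011). Jain et al. (2012) and Smith & Thakurta (2013) applied it to online convex optimization, and Denisov et al. (2022) and Jain et al. (2023) studied privacy under adaptively chosen inputs. Proving privacy by moving the noise so that two executions coincide is a standard technique, known as randomness alignment (Zhang & Kifer, 2017; see also Barthe et al., 2016). Our privacy proof is an instance of it.

Our regret proof uses three classical ideas, each derived where it is needed. They are the quadratic lower models of Hazan et al. (2007), the be-the-leader inequality (Kalai & Vempala, 2005), and the stability of a strongly convex minimizer under a perturbation of the gradient (see McMahan, 2017).

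### 2.2. D-OCO with $n\ge2$

Accelerated gossip was analyzed by Liu & Morse (2011) and Ye et al. (2023). Viewing it as a polynomial in $P$ is standard (see Berthier et al., 2020), and the identity we apply to this polynomial is the classical Cassini identity for second-order recurrences.

Wan et al. (2024) combined accelerated gossip with blocking to obtain nearly optimal non-private regret. From this line of work we keep the reduction of regret to the distance from a global leader, which appears as Lemma D.1 in Wang et al. (2025).

Among later non-private results, Qiu et al. (2026a;b) treat bandit feedback and exp-concave losses, and both invoke the rate of Ye et al. (2023). Yang et al. (2026) analyze a compressed version of the gossip recursion. The closest precedent for our distance estimate is in Qiu et al. (2026b), who follow Qiu et al. (2025) in comparing a delayed iterate directly with the current leader. For the private theorem itself, we know of no proof other than the original. Table 1 compares it with ours.

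*Table 1. The two proofs. Labels in the middle column refer to Wang et al. (2025).*

| Step | Wang et al. (2025) | This paper |
|---|---|---|
| Gossip | Quoted rate, then Lemma D.3 | Proved from one scalar identity |
| Sensitivity | Three terms, through the network average | Exact, since columns sum to one |
| Privacy | Product of conditional densities over all nodes | One translation |
| Auxiliary decision sequences | $n+1$ | $1$ |
| Distance estimates | Three: (18), (20), (23) | One |
| Quoted lemmas | D.2, E.1, F.1 and inequality (21) | None |

## 3. Main Results

We fix the setting, describe the algorithms and state their guarantees. The proofs are in Appendices A–D.

### 3.1. Assumptions and Definitions

The setting is that of Wang et al. (2025). We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$.

**Assumption 3.1.** $\mathcal K$ is closed and convex, contains $\mathbf 0$, and lies in the ball of radius $R$ about $\mathbf 0$.

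**Assumption 3.2.** Every $f_{t,i}$ is $G$-Lipschitz on $\mathcal K$. As in inequality (22) of Wang et al. (2025), this is understood to include $\|\nabla f_{t,i}(\mathbf x)\|\le G$ on $\mathcal K$.

**Assumption 3.3.** For some $\alpha\ge0$, every loss satisfies
$$f_{t,i}(\mathbf y)\ge f_{t,i}(\mathbf x)+\langle\nabla f_{t,i}(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\alpha2\|\mathbf y-\mathbf x\|^2\qquad(\mathbf x,\mathbf y\in\mathcal K).$$

**Assumption 3.4.** $P$ is a symmetric, positive semidefinite, doubly stochastic matrix supported on the graph, with spectral gap $\rho=1-\sigma_2(P)>0$. Thus its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\rho]$.

The adversary may be adaptive. An *input* $\mathcal F$ assigns to each pair $(t,i)$ a rule that chooses $f_{t,i}$ from the decisions played so far. A randomized adversary is handled by conditioning on its coins.

**Definition 3.5.** Two inputs are *neighbors* if their rules differ for only one pair $(t,i)$. Let $X(\mathcal F)$ be the list of all decisions of all learners on input $\mathcal F$. An algorithm is $(\epsilon,0)$-DP if
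$$\Pr[X(\mathcal F)\in\mathcal S]\le e^\epsilon\Pr[X(\mathcal F')\in\mathcal S]$$
for all neighbors $\mathcal F,\mathcal F'$ and all measurable sets $\mathcal S$.

### 3.2. Guarantees for PD-FTGL

PD-FTGL takes a regularization weight $h>0$, a noise scale $\beta>0$, and
$$\theta=\Big(1+\sqrt{1-\sigma_2^2(P)}\Big)^{-1},\qquad L=\Big\lceil 4\ln\big(nT\sqrt{14n}\big)/\sqrt\rho\Big\rceil. \tag{1}$$
As in the original, $Z=T/L$ is taken to be an integer. Block $z\in[Z]$ consists of the rounds $\mathcal T_z=\{(z-1)L+1,\dots,zL\}$. We abbreviate
$$\mu_z=\alpha zL+2h,\qquad \Lambda=2+\log_2T.$$
Each learner $i$ performs four operations.

**Play.** It plays one point $\mathbf x_i(z)$ throughout block $z$ and forms
$$\mathbf d_i(z)=\sum_{t\in\mathcal T_z}\big(\nabla f_{t,i}(\mathbf x_i(z))-\alpha\mathbf x_i(z)\big).$$

**Gossip.** During block $z+1$, it starts from $\mathbf d_i^{-1}=\mathbf d_i^0=\mathbf d_i(z)$, computes
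$$\mathbf d_i^{k+1}=(1+\theta)\sum_{j=1}^nP_{ij}\mathbf d_j^k-\theta\mathbf d_i^{k-1}\qquad(0\le k<L), \tag{2}$$
and sets $\mathbf w_i(z)=\mathbf d_i^L$.

**Aggregate.** The nodes of its tree are the dyadic intervals $I=\{u2^k+1,\dots,(u+1)2^k\}\subseteq[Z-1]$. Once complete, node $I$ holds
$$\mathbf s_i(I)=\sum_{\tau\in I}\mathbf w_i(\tau)+\mathbf b_i(I).$$
The noise vectors $\mathbf b_i(I)$ are independent, with density proportional to $e^{-\|\mathbf b\|_1/\beta}$. The binary expansion of $m$ partitions $[m]$ into a set $\mathcal I(m)$ of nodes. The private prefix sum is $\mathbf v_i(m)=\sum_{I\in\mathcal I(m)}\mathbf s_i(I)$, with $\mathbf v_i(0)=\mathbf 0$.

**Decide.** With $m=\max\{z-2,0\}$, its decision for block $z$ is
$$\mathbf x_i(z)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\ \langle\mathbf v_i(m),\mathbf x\rangle+\frac{\mu_m}2\|\mathbf x\|^2. \tag{3}$$

**Remark.** These are Algorithms 1 and 2 of Wang et al. (2025), where $\mathbf v_i(m)$ is written $\hat{\mathbf z}_i(m+1)$. The tree has at most $\Lambda$ levels. Hence each block belongs to at most $\Lambda$ nodes, and $|\mathcal I(m)|\le\Lambda$.

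We state the guarantee for an arbitrary noise scale.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.4 hold, and let $h,\beta>0$. Then PD-FTGL with the parameters (1) is $(2\sqrt d\,G\Lambda/\beta,\,0)$-DP, and every learner $i$ satisfies*
$$\mathbb E[R_{T,i}]\le nhR^2+3nGL\left(\sum_{z=1}^{Z}\frac{2L(G+2\alpha R)}{\mu_z}+\sum_{z=3}^{Z}\frac{\beta\sqrt{2d\Lambda}+(G+\alpha R)/n}{\mu_z}\right). \tag{4}$$

Wang et al. (2025) choose $\beta=6\sqrt d\,(G+\alpha R)\Lambda/\epsilon$. For this choice the privacy parameter is at most $\epsilon/3$, and
$$3\beta\sqrt{2d\Lambda}=18\sqrt2\,d(G+\alpha R)\Lambda^{3/2}/\epsilon\le27d(G+\alpha R)\Lambda^2/\epsilon.$$
Since $\mu_z\ge\mu_{z-2}$, their theorem follows term by term.

**Corollary 3.7** (Theorem 3.6 of Wang et al., 2025). *Suppose Assumptions 3.1–3.4 hold. With the parameters (1) and $\beta=6\sqrt d\,(G+\alpha R)\Lambda/\epsilon$, PD-FTGL is $(\epsilon,0)$-DP, and every learner $i$ satisfies*
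$$\begin{aligned}\mathbb E[R_{T,i}]\le{}&nhR^2+nL\sum_{z=1}^{T/L}\frac{12GL(G+2\alpha R)}{\alpha zL+2h}+nL\sum_{z=2}^{T/L}\frac{27Gd(G+\alpha R)(2+\log_2T)^2}{\epsilon(\alpha(z-2)L+2h)}\\&+nL\sum_{z=2}^{T/L}\frac{6G(G+\alpha R)}{n(\alpha(z-2)L+2h)}.\end{aligned}$$

**Remark.** Taking $h=G\sqrt{LT}/R$ when $\alpha=0$, and $h=\alpha L$ when $\alpha>0$, gives the two rates in the abstract. There $\widetilde O$ hides logarithmic factors and the dependence on $d,G,R,\alpha$. Theorem 3.6 also shows that the smaller scale $\beta=2\sqrt d\,G\Lambda/\epsilon$, which does not involve $\alpha R$, suffices for $(\epsilon,0)$-DP.

### 3.3. Guarantees for the Projection-free Variant

The projection-free algorithm PD-OCG of Wang et al. (2025) differs from PD-FTGL in two ways.

- The number of gossip steps per block keeps the value in (1), now called $L'$, while the block size is any $L\ge L'$.
- It sets $\mathbf x_i(1)=\mathbf x_i(2)=\mathbf 0$. For $z\ge3$, it obtains $\mathbf x_i(z)$ from $\mathbf x_i(z-1)$ by $L$ conditional gradient steps with exact line search, applied to the objective in (3) with $m=z-3$. Ties are broken by a fixed rule.

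**Theorem 3.8.** *Suppose Assumptions 3.1–3.4 hold, and let $h,\beta>0$. Then PD-OCG is $(2\sqrt d\,G\Lambda/\beta,\,0)$-DP, and every learner $i$ satisfies*
$$\mathbb E[R_{T,i}]\le nhR^2+3nGL\left(\sum_{z=1}^{Z}\frac{3L(G+2\alpha R)}{\mu_z}+\sum_{z=3}^{Z}\left(\frac{\beta\sqrt{2d\Lambda}+(G+\alpha R)/n}{\mu_z}+\frac{4R}{\sqrt L}\right)\right).$$

**Remark.** The same substitution for $\beta$ recovers Theorem 3.9 of Wang et al. (2025).

## 4. Conclusion and Future Work

The guarantees of PD-FTGL follow from one lemma on the gossip matrix, one translation of the noise, and one distance estimate. As in the original theorem, the privacy guarantee covers the decisions and not the gossip messages. Protecting those messages, and finding the optimal dependence of the regret on $\epsilon$, are questions that this analysis does not address.

## A. Proof of the Privacy Guarantee in Theorem 3.6

The network enters both halves of the theorem only through the following lemma, which is proved in Appendix C.

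**Lemma A.1.** *There is a matrix $W$, depending only on $P$ and the number of gossip steps, such that $\mathbf w_i(z)=\sum_jW_{ij}\mathbf d_j(z)$. Its entries are nonnegative, its rows and columns sum to one, and $\sum_j|W_{ij}-1/n|\le1/(nT)$ for every $i$.*

Let $\mathcal F$ and $\mathcal F'$ differ at $(t,j)$, and let $z^*$ be the block containing $t$. Call a node *marked* if it contains $z^*$. Condition on the noise in all unmarked nodes. Collect the noise in the marked nodes of all $n$ trees into one vector $\mathbf b$, and write $X(\mathcal F,\mathbf b)$ for the resulting decisions.

The decisions of block $z$ are computed from nodes inside $[z-1]$. For $z\le z^*$, these nodes are unmarked and do not involve the changed rule. By induction, the decisions up to block $z^*$ are the same for both inputs and do not depend on $\mathbf b$. Hence
$$\Delta=\nabla f_{t,j}(\mathbf x_j(z^*))-\nabla f'_{t,j}(\mathbf x_j(z^*))$$
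is a constant vector, and $\|\Delta\|_1\le2\sqrt d\,G$.

Let $\mathbf c$ have component $W_{ij}\Delta$ at each marked node of tree $i$, for every $i$. We claim that
$$X(\mathcal F,\mathbf b)=X(\mathcal F',\mathbf b+\mathbf c)\qquad\text{for all }\mathbf b. \tag{5}$$
Suppose the two runs make the same decisions before block $z$. For $\tau<z$, the difference $\mathbf w_i(\tau)-\mathbf w_i'(\tau)$ is then $W_{ij}\Delta$ if $\tau=z^*$, and $\mathbf 0$ otherwise. The shift $\mathbf c$ cancels this difference in every marked node. So all nodes inside $[z-1]$ hold the same values in both runs, and the decisions of block $z$ agree. This proves (5).

Column $j$ of $W$ is a probability vector, so
$$\|\mathbf c\|_1\le\Lambda\sum_iW_{ij}\|\Delta\|_1\le2\sqrt d\,G\Lambda.$$
The density $\pi(\mathbf b)\propto e^{-\|\mathbf b\|_1/\beta}$ satisfies $\pi(\mathbf b)\le e^{\|\mathbf c\|_1/\beta}\pi(\mathbf b+\mathbf c)$. Therefore (5) gives
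$$\Pr[X(\mathcal F,\mathbf b)\in\mathcal S]=\int\mathbb 1\{X(\mathcal F',\mathbf b+\mathbf c)\in\mathcal S\}\,\pi(\mathbf b)\,\mathrm d\mathbf b\le e^{2\sqrt dG\Lambda/\beta}\Pr[X(\mathcal F',\mathbf b)\in\mathcal S].$$
Averaging over the unmarked noise completes the proof. ∎

## B. Proof of the Regret Bound in Theorem 3.6

Fix a realization of the noise. For $t\in\mathcal T_z$, define
$$q_{t,j}(\mathbf x)=f_{t,j}(\mathbf x_j(z))+\langle\nabla f_{t,j}(\mathbf x_j(z)),\mathbf x-\mathbf x_j(z)\rangle+\tfrac\alpha2\|\mathbf x-\mathbf x_j(z)\|^2.$$
By Assumption 3.3, $q_{t,j}\le f_{t,j}$ on $\mathcal K$. Put
$$\ell_z=\frac1n\sum_{t\in\mathcal T_z}\sum_{j=1}^nq_{t,j},\qquad F_z(\mathbf x)=h\|\mathbf x\|^2+\sum_{\tau=1}^z\ell_\tau(\mathbf x).$$
Then $\nabla\ell_z(\mathbf x)=\frac1n\sum_j\mathbf d_j(z)+\alpha L\mathbf x$, and $F_z$ is a quadratic whose Hessian is $\mu_z$ times the identity. Let $\mathbf y_z$ minimize $F_z$ over $\mathcal K$, and let $r_i(z)=\|\mathbf x_i(z)-\mathbf y_z\|$.

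**From regret to distance.** For $t\in\mathcal T_z$, Assumption 3.2 gives
$$f_{t,j}(\mathbf x_i(z))\le f_{t,j}(\mathbf x_j(z))+G\big(r_i(z)+r_j(z)\big)\le q_{t,j}(\mathbf y_z)+G\big(r_i(z)+2r_j(z)\big). \tag{6}$$
Moreover, $\ell_z(\mathbf y_z)=F_z(\mathbf y_z)-F_{z-1}(\mathbf y_z)\le\min_{\mathcal K}F_z-\min_{\mathcal K}F_{z-1}$. Since $\min_{\mathcal K}F_0=0$, telescoping yields
$$n\sum_{z=1}^Z\ell_z(\mathbf y_z)\le n\min_{\mathcal K}F_Z\le nhR^2+\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$
Summing (6) over $t$ and $j$, we obtain
$$R_{T,i}\le nhR^2+GL\sum_{z=1}^Z\sum_{j=1}^n\big(r_i(z)+2r_j(z)\big). \tag{7}$$

**The distance.** Let $\mathbf x=\mathbf x_i(z)$ and $m=\max\{z-2,0\}$. The optimality conditions for $\mathbf y_z$ and for $\mathbf x$ in (3) give
$$\langle\nabla F_z(\mathbf y_z),\mathbf x-\mathbf y_z\rangle\ \ge\ 0\ \ge\ \langle\mathbf v_i(m)+\mu_m\mathbf x,\mathbf x-\mathbf y_z\rangle.$$
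Define the residual $\mathbf e=\nabla F_z(\mathbf x)-\mathbf v_i(m)-\mu_m\mathbf x$. Then
$$\mu_z\|\mathbf x-\mathbf y_z\|^2=\langle\nabla F_z(\mathbf x)-\nabla F_z(\mathbf y_z),\mathbf x-\mathbf y_z\rangle\le\langle\mathbf e,\mathbf x-\mathbf y_z\rangle,$$
and so
$$\|\mathbf x-\mathbf y_z\|\le\|\mathbf e\|/\mu_z. \tag{8}$$
Since $\nabla F_m(\mathbf x)=\frac1n\sum_j\sum_{\tau\le m}\mathbf d_j(\tau)+\mu_m\mathbf x$, Lemma A.1 gives
$$\mathbf e=\underbrace{\sum_{\tau=m+1}^z\nabla\ell_\tau(\mathbf x)}_{\text{delay}}+\underbrace{\sum_{j=1}^n\Big(\frac1n-W_{ij}\Big)\sum_{\tau=1}^m\mathbf d_j(\tau)}_{\text{gossip}}-\underbrace{\sum_{I\in\mathcal I(m)}\mathbf b_i(I)}_{\text{noise}}. \tag{9}$$
We bound the three terms, using $\|\mathbf d_j(\tau)\|\le L(G+\alpha R)$ for the first two.

- The delay term has norm at most $(z-m)L(G+2\alpha R)$, and $z-m\le2$.
- The gossip term has norm at most $\frac1{nT}\cdot mL(G+\alpha R)\le(G+\alpha R)/n$.
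- The noise term is a sum of at most $\Lambda$ independent centered vectors, each with mean squared norm $2d\beta^2$. Its expected norm is therefore at most $\beta\sqrt{2d\Lambda}$, whatever the adversary does.

The last two terms vanish for $z\le2$. Thus every learner $i$ satisfies
$$\mathbb E[r_i(z)]\le\frac{2L(G+2\alpha R)}{\mu_z}+\mathbb 1\{z\ge3\}\,\frac{\beta\sqrt{2d\Lambda}+(G+\alpha R)/n}{\mu_z}.$$
Taking expectations in (7) gives (4). ∎

## C. Proof of Lemma A.1

Define polynomials by $p_{-1}=p_0=1$ and
$$p_{k+1}(\lambda)=(1+\theta)\lambda\,p_k(\lambda)-\theta\,p_{k-1}(\lambda).$$
By (2), $\mathbf w_i(z)=\sum_jW_{ij}\mathbf d_j(z)$ with $W=p_L(P)$. This matrix is symmetric and $p_L(1)=1$, so its rows and columns sum to one.

Fix $\lambda\in[0,1-\rho]$. Write $p_k=p_k(\lambda)$ and $a=(1+\theta)\lambda$, and set
$$Q_k=p_k^2-a\,p_kp_{k-1}+\theta p_{k-1}^2.$$
Then $Q_0=(1+\theta)(1-\lambda)$, and two uses of the recurrence give
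$$Q_{k+1}=p_{k+1}(p_{k+1}-ap_k)+\theta p_k^2=\theta\,(p_k^2-p_{k+1}p_{k-1})=\theta Q_k.$$

Write $\theta=1/(1+\kappa)$, where $\kappa=\sqrt{\rho(2-\rho)}$. Then $\kappa\le1$ and $\rho\le\kappa^2\le2\rho$, so
$$\frac{a^2}{4\theta}=\lambda^2\Big(1+\frac{\kappa^2}{4+4\kappa}\Big)\le\lambda(1-\rho)(1+\rho)\le\lambda.$$
Completing the square in $p_{L-1}$ now shows that
$$(1-\lambda)p_L^2\le\Big(1-\frac{a^2}{4\theta}\Big)p_L^2\le Q_L=\theta^L(1+\theta)(1-\lambda).$$
Cancel $1-\lambda$. Since $\ln(1+\kappa)\ge\kappa/2\ge\sqrt\rho/2$, the choice of $L$ in (1) gives
$$p_L^2\le2\theta^L\le2e^{-L\sqrt\rho/2}\le\frac{2}{14n^3T^2}\le\frac1{n^3T^2}.$$

By Assumption 3.4 and the spectral theorem, $W-\frac1n\mathbf 1\mathbf 1^\top$ has operator norm at most $1/(n^{3/2}T)$. Each of its rows therefore has Euclidean norm at most $1/(n^{3/2}T)$, and hence $\ell_1$-norm at most $1/(nT)$. In particular, $W_{ij}\ge\frac1n-\frac1{nT}\ge0$. ∎

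## D. Proof of Theorem 3.8

Lemma A.1 holds with $W=p_{L'}(P)$. The decisions of block $z$ are functions of earlier decisions and of nodes inside $[z-1]$. Both inductions in Appendix A therefore remain valid, and they give the same privacy guarantee.

For the regret, (7) holds for any feasible decisions. Put $m=\max\{z-3,0\}$, let $\Phi$ be the objective in (3), and let $\mathbf x$ be its exact minimizer over $\mathcal K$. Then (8) and (9) hold for $\mathbf x$, now with $z-m\le3$. For $z\le2$ we have $\mathbf x_i(z)=\mathbf x=\mathbf 0$. By the triangle inequality, it remains to show that $\|\mathbf x_i(z)-\mathbf x\|\le4R/\sqrt L$ for $z\ge3$.

This is the usual conditional gradient calculation (Frank & Wolfe, 1956; Jaggi, 2013). From an iterate $\mathbf u_k$, the method picks $\mathbf u\in\operatorname{argmin}_{\mathbf u\in\mathcal K}\langle\nabla\Phi(\mathbf u_k),\mathbf u\rangle$ and moves to the minimizer of $\Phi$ on the segment $[\mathbf u_k,\mathbf u]$. Let $\delta_k=\Phi(\mathbf u_k)-\Phi(\mathbf x)$. Convexity gives $\langle\nabla\Phi(\mathbf u_k),\mathbf u-\mathbf u_k\rangle\le-\delta_k$, and we have $\|\mathbf u-\mathbf u_k\|\le2R$. Expanding the quadratic $\Phi$ along the segment gives
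$$\delta_{k+1}\le(1-\gamma)\delta_k+2\mu_mR^2\gamma^2\qquad(0\le\gamma\le1).$$
With $\gamma=2/(k+2)$, induction yields $\delta_k\le8\mu_mR^2/(k+2)$ for all $k\ge1$. Finally, the optimality condition for $\mathbf x$ gives $\frac{\mu_m}2\|\mathbf u_L-\mathbf x\|^2\le\delta_L$. Since $\mathbf x_i(z)=\mathbf u_L$, the required bound follows. ∎
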